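# A short proof of asymptotic normality for the weighted double kernel estimator of conditional expected shortfall

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C14, C22, G10

*Keywords:* Central limit theorem; Empirical likelihood; Expected shortfall; Strong mixing; Value-at-risk; Weighted double kernel

## Abstract

This paper gives a short, self-contained proof of the main theorem of Cai and Wang (2008), the asymptotic normality of their estimator of conditional expected shortfall at an interior point. The data form a stationary $\alpha$-mixing series with a scalar covariate, a smooth conditional distribution and a unique conditional quantile. Besides the usual kernel and design conditions, we require a locally bounded conditional moment of order $\delta>2$ and $\sum_t\alpha(t)^{1/2-1/\delta}<\infty$. Both follow from the original assumptions. The proof needs no blocking, truncation, density estimation or linearization of the estimated quantile, and no rate for the empirical likelihood multiplier. As in the original proof, the centering contains a remainder $o_p(h^2+h_0^2)$, where $h$ and $h_0$ are the bandwidths. It can be deleted when $nh(h^2+h_0^2)^2$ is bounded. An example shows that it cannot be deleted for all bandwidths, although the original statement omits it.

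## 1. Introduction

Value-at-risk (VaR) is an upper quantile of a loss distribution, and expected shortfall (ES) is the mean loss beyond that quantile.¹ When the loss distribution depends on market variables or past returns, the quantities of interest are their conditional versions, CVaR and CES.

Cai and Wang (2008), hereafter CW, estimate both from a weighted double kernel local linear (WDKLL) estimator of the conditional distribution.² Their main result, Theorem 4, is the asymptotic normality of the CES estimator. Its proof expands the estimator around the true CVaR, and so draws on limit theorems for the estimated density, distribution function and quantile. Two further steps are referred to earlier papers. An expansion of the empirical likelihood multiplier is taken from Cai (2002). The central limit theorem follows Cai (2001), which uses large and small blocks and a moment inequality. The closest later result that we know is that of Kato (2012), who proves asymptotic normality under $\alpha$-mixing for the version of the estimator without smoothing in the response.

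The contribution of this paper is a proof that replaces this chain by three short arguments. Beyond textbook facts, it cites only Davydov's covariance inequality and Lyapunov's theorem for independent variables.

First, monotonicity bounds the effect of estimating CVaR by a product of two errors, so consistency of the CVaR estimator is enough. This inequality is known. It is Corollary 2.1 of Wei and Zitikis (2022), and it expresses the convexity in the formula of Rockafellar and Uryasev (2000). We derive it again in (10).

Second, one covariance bound controls both the variance of a kernel sum and the distance from its characteristic function to that of an independent sum. The telescoping used for this comes from the dependent Lindeberg method; see Rio (1997), Coulon-Prieur and Doukhan (2000) and Lemma 3 of Bardet et al. (2008). The resulting bound resembles the inequality of Newman (1980) for associated variables. El Machkouri (2011) used the Lindeberg method to avoid blocks for kernel density estimators under strong mixing. The version given here covers unbounded responses, and it needs neither a Taylor expansion of the dependent sum nor a cutoff between short and long lags.

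Third, a sign change shows that the multiplier tends to zero, and a geometric series then removes it from the stochastic term. No rate is needed, and hence no derivative of the design density.

One point in the original statement needs correction. The last display in the proof of CW's Theorem 4 contains a remainder $o_p(h^2+h_0^2)$, which their statement omits. We prove the result with this remainder for all their bandwidths, and without it when $nh(h^2+h_0^2)^2=O(1)$. Without some such restriction the printed statement is false.

Section 2 defines the estimators. Section 3 states the assumptions and results, and Section 4 gives the counterexample. The theorems are proved in Section 5 from two lemmas, whose proofs are in the Appendix.

> ¹ See Artzner et al. (1999) for the axiomatic case for ES, and Scaillet (2005) for kernel estimation of CES.
>
> ² The weights are those of Hall et al. (1999) and Cai (2002). The smoothing in the response follows Yu and Jones (1998).

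## 2. Nonparametric estimating procedures

Let $\{(X_t,Y_t)\}$ be a strictly stationary sequence in $\mathbb R^2$, observed for $1\le t\le n$, with strong mixing coefficients $\alpha(t)$. Let $g$ be the density of $X_t$. Write $f(y|u)$, $F(y|u)$ and $S(y|u)=1-F(y|u)$ for the conditional density, distribution function and survival function of the loss $Y_t$ given $X_t=u$.

Fix $x$ and $p\in(0,1)$. The CVaR and CES are
$$
v=v_p(x)=S^{-1}(p|x),\qquad \mu_p(x)=p^{-1}\int_v^\infty yf(y|x)\,dy .
$$

Take kernels $W,K$ and bandwidths $h,h_0$. Put $U_t=(X_t-x)/h$ and $z_t=U_tW(U_t)$. The empirical likelihood multiplier $\lambda$ is the solution of
$$
\sum_{t=1}^n\frac{z_t}{1+\lambda z_t}=0,\qquad 1+\lambda z_t>0\ \text{ for all }t, \tag{1}
$$
and the weights are
$$
W_{c,t}=\frac{W(U_t)}{1+\lambda z_t}\bigg/\sum_{s=1}^n\frac{W(U_s)}{1+\lambda z_s}.
$$
By construction,
$$
W_{c,t}\ge0,\qquad \sum_tW_{c,t}=1,\qquad \sum_tW_{c,t}(X_t-x)=0. \tag{2}
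$$
Lemma 2 shows that (1) has exactly one solution with probability tending to one. Off this event the estimators may be defined arbitrarily.

The WDKLL density estimator is $\widehat f_c(y|x)=\sum_tW_{c,t}K\{(y-Y_t)/h_0\}/h_0$. Its survival function,
$$
\widehat S_c(y|x)=\sum_tW_{c,t}\int I(Y_t+h_0s>y)K(s)\,ds, \tag{3}
$$
is continuous and nonincreasing in $y$. The CVaR estimator $\widehat v=\widehat v_p(x)$ is any measurable solution of $\widehat S_c(\widehat v|x)=p$, and the CES estimator is
$$
\widehat\mu_p(x)=p^{-1}\int_{\widehat v}^\infty y\widehat f_c(y|x)\,dy .
$$
These are the estimators of CW.

## 3. Statistical properties

Let $\mu_j(W)=\int u^jW(u)\,du$ and $l_j(y|u)=\int_y^\infty w^jf(w|u)\,dw$. For a function $H(y|u)$, write $H^{a,b}=\partial^{a+b}H/\partial y^a\partial u^b$.

**Assumption A.**

A1. $g$ is positive and continuous at $x$. $F(y|u)$ is twice continuously differentiable in $(y,u)$ for $y\in\mathbb R$ and $u$ near $x$.

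A2. $K$ and $W$ are bounded symmetric densities that vanish outside some interval $[-c,c]$.

A3. $h\to0$, $h_0\to0$ and $nh\to\infty$.

A4. For $t\ge2$, $(X_1,X_t)$ has a density $g_{1,t}$, and $|g_{1,t}(u,u')-g(u)g(u')|$ is bounded uniformly in $t,u,u'$.

A5. $\alpha(t)=O(t^{-2-\delta_1})$ for some $\delta_1>0$.

The next assumption is used only for CES. We call it C because it replaces Assumption B of CW.

**Assumption C.**

C1. For some $\delta>2$, $E(|Y_t|^\delta\mid X_t=u)$ is bounded for $u$ near $x$, and
$$
\sum_{t\ge1}\alpha(t)^{1/2-1/\delta}<\infty. \tag{4}
$$

C2. The equation $S(y|x)=p$ has $v$ as its only solution, and $l_1^{0,2}(v|x)$ exists.

**Remark 1.** These assumptions ask no more than Theorem 4 of CW does. Conditions A1–A4 are contained in their A1–A4. Condition C2 is presupposed by their statement, which defines $v$ by inversion and has $l_1^{0,2}(v|x)$ in the bias.

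To obtain C1, put $\gamma_i=1-2/\delta_i$ for their exponents $2<\delta_2<\delta_3$. Their B3 gives $\sum_t t^{a_1}\alpha(t)^{\gamma_2}<\infty$ for some $a_1>\gamma_2$. Since $\alpha$ is nonincreasing, $\alpha(t)=O(t^{-(1+a_1)/\gamma_2})$. Their B5 gives a locally bounded conditional moment of order $\delta_3$, and $\alpha(t)=O(t^{-\theta_1})$ with
$$
\theta_1\ge\frac{\delta_2\delta_3}{2(\delta_3-\delta_2)}=\frac1{\gamma_3-\gamma_2}.
$$
If $\gamma_2\le\gamma_3/2$, then $(1+a_1)/\gamma_2>2/\gamma_3$. Otherwise $\theta_1>2/\gamma_3$. In both cases $\sum_t\alpha(t)^{\gamma_3/2}<\infty$, so C1 holds with $\delta=\delta_3$.

Their B2, their B4, the bandwidth restriction in their B5 and the condition $nh_0\to\infty$ are not needed. Note also that (4) and the monotonicity of $\alpha$ imply A5.

We begin with the survival function and CVaR, which are the subjects of Theorems 2 and 3 of CW. Convergence to a normal law is in distribution.

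**Theorem 1.** *Under A1–A5, for each $y$,*
$$
\sqrt{nh}\,\big[\widehat S_c(y|x)-S(y|x)-B_S(y|x)+o_p(h^2+h_0^2)\big]\to N\big(0,\sigma_S^2(y|x)\big),
$$
*where $\sigma_S^2(y|x)=\mu_0(W^2)S(y|x)\{1-S(y|x)\}/g(x)$ and*
$$
B_S(y|x)=\frac{h^2}2\mu_2(W)S^{0,2}(y|x)-\frac{h_0^2}2\mu_2(K)f^{1,0}(y|x).
$$

**Theorem 2.** *Under A1–A5, if $f(v|x)>0$, then*
$$
\sqrt{nh}\,\Big[\widehat v-v-\frac{B_S(v|x)}{f(v|x)}+o_p(h^2+h_0^2)\Big]\to N\Big(0,\frac{\mu_0(W^2)\,p(1-p)}{g(x)f^2(v|x)}\Big).
$$

The main result corresponds to Theorem 4 of CW. Its proof does not use Theorem 2, and it allows $f(v|x)=0$.

**Theorem 3.** *Under A1–A4 and C1–C2,*
$$
\sqrt{nh}\,\big[\widehat\mu_p(x)-\mu_p(x)-B_\mu(x)+o_p(h^2+h_0^2)\big]\to N\big(0,\sigma_\mu^2(x)\big). \tag{5}
$$
*Here $\sigma_\mu^2(x)=\mu_0(W^2)\sigma_*^2(x)/g(x)$ and*
$$
\begin{aligned}
B_\mu(x)&=B_{\mu,0}(x)+\frac{h_0^2}{2p}\mu_2(K)f(v|x),\\
B_{\mu,0}(x)&=\frac{h^2}{2p}\mu_2(W)\big\{l_1^{0,2}(v|x)-vS^{0,2}(v|x)\big\},\\
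\sigma_*^2(x)&=p^{-2}l_2(v|x)-\mu_p^2(x)+(1/p-1)\,v\{v-2\mu_p(x)\}.
\end{aligned}
$$
*If in addition*
$$
nh(h^2+h_0^2)^2=O(1), \tag{6}
$$
*then*
$$
\sqrt{nh}\,\big[\widehat\mu_p(x)-\mu_p(x)-B_\mu(x)\big]\to N\big(0,\sigma_\mu^2(x)\big). \tag{7}
$$
*When $h_0=o(h)$, $B_{\mu,0}(x)$ may replace $B_\mu(x)$ in both statements.*

**Remark 2.** Statement (5) is the conclusion reached in the proof of CW, and (7) is the form printed in their theorem. Condition (6) holds for their optimal choice, $h$ of order $n^{-1/5}$ with $h_0=o(h)$, and for all smaller bandwidths. It also removes the remainders from Theorems 1 and 2.

## 4. An example

The following example shows that (7) can fail when (6) is dropped.

**Example 1.** Let all $X_t$ and $e_t$ be independent standard normal variables, and take
$$
Y_t=X_t^4+e_t,\qquad x=0,\qquad h=n^{-1/10},\qquad h_0=h^3,
$$
with any kernels satisfying A2. The observations are independent and $h_0=o(h)$. All the assumptions of CW hold with $\delta_2=4$ and $\delta_3=8$; in particular, the bandwidth restriction in their B5 reads $n^{-1/2}h^{-1}=O(1)$. We show at the end of Section 5 that
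$$
B_{\mu,0}(0)=0,\qquad B_\mu(0)=O(h^6),\qquad \widehat\mu_p(0)-\mu_p(0)=h^4\{\mu_4(W)+o_p(1)\}.
$$
Since $\sqrt{nh}\,h^4=n^{1/20}$, the left side of (7) tends to infinity in probability with either centering.

## 5. Proofs of theorems

We first state two lemmas. Both assume A1–A4, and (4) for a given $\delta>2$. The letter $C$ denotes a constant that may change from line to line.

**Lemma 1.** *Let $\xi_t=\psi_n(X_t,Y_t)$ be real, vanish when $|U_t|>c$, and satisfy $E|\xi_t|^\delta\le M^\delta h$. Put $T_n=(nh)^{-1/2}\sum_{t=1}^n\xi_t$.*

*(a) $\operatorname{Var}(T_n)\le CM^2$ for $n\ge n_0$, where $C$ and $n_0$ do not depend on $\psi_n$ or $M$.*

*(b) If $E\xi_1=0$ and $E\xi_1^2/h\to\sigma^2$, then $T_n\to N(0,\sigma^2)$.*

**Lemma 2.** *(a) With probability tending to one, (1) has a unique solution. Moreover, $\lambda\to_p0$ and $\sum_tW_{c,t}U_t^j\to_p\mu_j(W)$ for even $j\ge0$.*

*(b) Let $q_n\to q$ almost everywhere, with $E(|q_n(Y_t)|^\delta\mid X_t=u)$ bounded uniformly in $n$ and in $u$ near $x$. Put $m_n(u)=E\{q_n(Y_t)\mid X_t=u\}$ and $V=\operatorname{Var}\{q(Y_t)\mid X_t=x\}$. Then*
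$$
\sqrt{nh}\sum_tW_{c,t}\{q_n(Y_t)-m_n(X_t)\}\to N\big(0,\mu_0(W^2)V/g(x)\big).
$$

One calculation gives all the bias terms. Suppose that $H^{2,0}$ is continuous near $(y,x)$ and that $H^{0,2}(y|x)$ exists. By Taylor's formula and the symmetry of $K$, uniformly in $|u-x|\le ch$,
$$
\int H(y-h_0s|u)K(s)\,ds=H(y|u)+\frac{h_0^2}2\mu_2(K)H^{2,0}(y|x)+o(h_0^2). \tag{8}
$$
Expand $H(y|u)$ to second order about $u=x$, put $u=X_t$, and average with the weights $W_{c,t}$. The linear term vanishes by (2), and Lemma 2(a) evaluates the quadratic term. Thus
$$
\begin{aligned}
\sum_tW_{c,t}\int H(y-h_0s|X_t)K(s)\,ds={}&H(y|x)+\frac{h^2}2\mu_2(W)H^{0,2}(y|x)\\
&+\frac{h_0^2}2\mu_2(K)H^{2,0}(y|x)+o_p(h^2+h_0^2).
\end{aligned}\tag{9}
$$

Put $r_n=(nh)^{-1/2}+h^2+h_0^2$. A term $o_p(r_n)$ splits as $o_p\{(nh)^{-1/2}\}+o_p(h^2+h_0^2)$, so it affects none of the theorems.

**Proof of Theorem 1.** By A5, (4) holds for all large $\delta$. By (3), $\widehat S_c(y|x)=\sum_tW_{c,t}q_n(Y_t)$, where
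$$
q_n(w)=\int I(w+h_0s>y)K(s)\,ds,\qquad m_n(u)=\int S(y-h_0s|u)K(s)\,ds .
$$
Here $0\le q_n\le1$, and $q_n(w)\to I(w>y)$ for $w\ne y$. Apply Lemma 2(b), and (9) with $H=S$. $\square$

**Proof of Theorem 2.** We use the monotonicity argument of Ghosh (1971). For fixed $a$, the difference $\widehat S_c(v+ar_n|x)-\widehat S_c(v|x)$ has the form $\sum_tW_{c,t}q_n(Y_t)$ with $|q_n|\le1$ and $q_n(w)\to0$ for $w\ne v$. By the mean value theorem, $m_n(u)=-ar_nf(v|x)+o(r_n)$ uniformly in $|u-x|\le ch$. Lemma 2(b) with $q=0$ therefore gives
$$
\frac{\widehat S_c(v+ar_n|x)-p}{r_nf(v|x)}=A_n-a+o_p(1),\qquad A_n=\frac{\widehat S_c(v|x)-p}{r_nf(v|x)} .
$$
This holds simultaneously on any finite grid of values of $a$, and $A_n=O_p(1)$ by Theorem 1. Take a long grid of mesh $\epsilon$. With probability arbitrarily close to one for large $n$, the left side is positive at a grid point in $[A_n-2\epsilon,A_n-\epsilon]$ and negative at one in $[A_n+\epsilon,A_n+2\epsilon]$. By monotonicity, $(\widehat v-v)/r_n$ lies between these points. Hence $\widehat v-v=r_nA_n+o_p(r_n)$, and Theorem 1 completes the proof. $\square$

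**Proof of Theorem 3.** Define
$$
L(y|u)=\int_y^\infty S(w|u)\,dw=E\{(Y_t-y)_+\mid X_t=u\}=l_1(y|u)-yS(y|u),
$$
and $\widehat L(y)=\int_y^\infty\widehat S_c(w|x)\,dw$. Then $p\mu_p(x)=pv+L(v|x)$, and likewise $p\widehat\mu_p(x)=p\widehat v+\widehat L(\widehat v)$. Subtraction gives
$$
\begin{gathered}
p\{\widehat\mu_p(x)-\mu_p(x)\}=\widehat L(v)-L(v|x)-R_n,\\
0\le R_n=\int_v^{\widehat v}\{\widehat S_c(w|x)-p\}\,dw\le|\widehat v-v|\,|\widehat S_c(v|x)-p|.
\end{gathered}\tag{10}
$$
The inequalities hold because the integrand is nonincreasing and vanishes at $\widehat v$.

Theorem 1 applies, since C1 implies A5. With C2, it shows that for each $\epsilon>0$,
$$
P\{\widehat S_c(v-\epsilon|x)>p>\widehat S_c(v+\epsilon|x)\}\to1,
$$
so $\widehat v\to_pv$. It also gives $\widehat S_c(v|x)-p=O_p(r_n)$. Hence $R_n=o_p(r_n)$.

By (3), $\widehat L(v)=\sum_tW_{c,t}q_n(Y_t)$, where
$$
q_n(w)=\int(w+h_0s-v)_+K(s)\,ds,\qquad m_n(u)=\int L(v-h_0s|u)K(s)\,ds .
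$$
Since $|q_n(w)-(w-v)_+|\le ch_0$, condition C1 lets us apply Lemma 2(b) with $q(w)=(w-v)_+$. The variance in that lemma is
$$
V=l_2(v|x)-2pv\mu_p(x)+pv^2-p^2\{\mu_p(x)-v\}^2=p^2\sigma_*^2(x).
$$
Also, $L^{2,0}=f$ and $L^{0,2}(v|x)=l_1^{0,2}(v|x)-vS^{0,2}(v|x)$. So (9) with $H=L$ reads
$$
\sum_tW_{c,t}m_n(X_t)=L(v|x)+pB_\mu(x)+o_p(h^2+h_0^2).
$$
Substitution in (10) proves (5). Under (6) the remainder is $o_p\{(nh)^{-1/2}\}$, which gives (7). Finally, $h_0=o(h)$ implies $B_\mu(x)-B_{\mu,0}(x)=o(h^2)$. $\square$

**Verification of Example 1.** In this model $S(v|u)=p+O(u^4)$ and
$$
L(v|u)=L(v-u^4|0)=L(v|0)+pu^4+O(u^8).
$$
This gives the stated biases. Both $(nh)^{-1/2}=h^{9/2}$ and $h_0^2=h^6$ are $o(h^4)$. Hence Lemma 2(b) and (8) yield $\widehat S_c(v|0)-p=O_p(h^4)$ and
$$
\widehat L(v)-L(v|0)=ph^4\sum_tW_{c,t}U_t^4+o_p(h^4).
$$
Since $\widehat v\to_pv$, we have $R_n=o_p(h^4)$ in (10). The claim follows from Lemma 2(a) with $j=4$. $\square$

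## Appendix. Proofs of lemmas

For complex random variables, write $\operatorname{Cov}(A,B)=E(AB)-EA\,EB$. We use the inequality of Davydov (1968) in the following form. If $A$ is a function of the observations up to time $j$, and $B$ is a function of those from time $k>j$ onward, then for $\delta>2$,
$$
|\operatorname{Cov}(A,B)|\le C\,\alpha(k-j)^{1-2/\delta}\,\|A\|_\delta\|B\|_\delta .
$$
The complex case follows from the real one by separating real and imaginary parts.

**Proof of Lemma 1.** Put $\gamma=1-2/\delta$, so that $\|\xi_1\|_\delta^2\le M^2h^{1-\gamma}$. By A1 and A4, for large $n$ and all $j<k$,
$$
P(|U_j|\le c)\le Ch,\qquad P(|U_j|\le c,\ |U_k|\le c)\le Ch^2 .
$$
Let $A$ and $B$ be as above, with $|A|\le|\xi_j|$ and $|B|\le|\xi_k|$. By Hölder's inequality, both $E|AB|$ and $E|A|\,E|B|$ are at most $C\|\xi_1\|_\delta^2h^{2\gamma}$. Taking the smaller of this bound and Davydov's gives
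$$
|\operatorname{Cov}(A,B)|\le CM^2h\,\min\{h,\alpha(k-j)/h\}^\gamma. \tag{A.1}
$$
Since $\min\{h,\alpha(t)/h\}\le\alpha(t)^{1/2}$, condition (4) and dominated convergence give
$$
\rho_n=\sum_{t\ge1}\min\{h,\alpha(t)/h\}^\gamma\to0 .
$$

(a) Hölder's inequality also gives $E\xi_1^2\le\|\xi_1\|_\delta^2(Ch)^\gamma\le CM^2h$. By (A.1) with $A=\xi_j$ and $B=\xi_k$, we get $\operatorname{Var}(T_n)\le CM^2(1+\rho_n)$.

(b) Fix $\theta\in\mathbb R$ and put
$$
d_t=e^{i\theta\xi_t/\sqrt{nh}}-1,\qquad \Pi_k=\prod_{t=1}^k(1+d_t),\qquad \Pi_0=1,\qquad \phi=E(1+d_1).
$$
Then $|\Pi_k|=1$, $|\phi|\le1$ and $|d_t|\le|\theta\xi_t|/\sqrt{nh}$. Since $\Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}d_j$,
$$
E\Pi_k-\phi\,E\Pi_{k-1}=\operatorname{Cov}(\Pi_{k-1},d_k)=\sum_{j<k}\operatorname{Cov}(\Pi_{j-1}d_j,d_k).
$$
After rescaling, (A.1) applies to each term. The sum therefore has modulus at most $C\theta^2M^2\rho_n/n$. Multiply by $\phi^{n-k}$ and add over $k=1,\dots,n$ to obtain
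$$
|Ee^{i\theta T_n}-\phi^n|\le C\theta^2M^2\rho_n\to0 .
$$
Now $\phi^n$ is the characteristic function that $T_n$ would have if the $\xi_t$ were independent. That independent sum is centered, its variance tends to $\sigma^2$, and
$$
nE|\xi_1/\sqrt{nh}|^\delta\le M^\delta(nh)^{1-\delta/2}\to0 .
$$
Lyapunov's theorem, or Chebyshev's inequality if $\sigma=0$, gives $\phi^n\to e^{-\theta^2\sigma^2/2}$. $\square$

**Proof of Lemma 2.** (a) For any bounded measurable $\varphi$ vanishing outside $[-c,c]$,
$$
(nh)^{-1}\sum_t\varphi(U_t)\to_pg(x)\int\varphi(u)\,du. \tag{A.2}
$$
Indeed, the mean converges by A1, and the variance is $O\{(nh)^{-1}\}$ by Lemma 1(a).

Let $b=\sup_u|uW(u)|$ and $D(a)=(nh)^{-1}\sum_tz_t/(1+az_t)$. For fixed $|a|<1/b$, (A.2) and $\int uW(u)\,du=0$ give
$$
D(a)\to_pg(x)\int\frac{uW(u)}{1+auW(u)}\,du=-a\,g(x)\int\frac{u^2W^2(u)}{1+auW(u)}\,du .
$$
So for each $a\in(0,1/b)$, we have $D(-a)>0>D(a)$ with probability tending to one. On this event, $D$ is continuous and strictly decreasing on the interval allowed in (1), which contains $[-a,a]$. It therefore has a unique zero $\lambda$ there, and $|\lambda|<a$. This proves $\lambda\to_p0$.

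It follows that $\max_t|\lambda z_t|\to_p0$. For even $j$, (A.2) now gives
$$
\widehat g_j=(nh)^{-1}\sum_t\frac{U_t^jW(U_t)}{1+\lambda z_t}\to_pg(x)\mu_j(W).
$$
Since $\sum_tW_{c,t}U_t^j=\widehat g_j/\widehat g_0$, part (a) is proved.

(b) Put $\varepsilon_t=q_n(Y_t)-m_n(X_t)$ and
$$
T_{n,k}=(nh)^{-1/2}\sum_tz_t^kW(U_t)\varepsilon_t,\qquad k\ge0 .
$$
The summands are centered and satisfy the hypotheses of Lemma 1 with $M=Cb^k$. Thus $E|T_{n,k}|\le Cb^k$ for large $n$, uniformly in $k$. On the event $|\lambda|\le1/(2b)$, expanding $(1+\lambda z_t)^{-1}$ in a geometric series gives
$$
\Big|\widehat g_0\sqrt{nh}\sum_tW_{c,t}\varepsilon_t-T_{n,0}\Big|
=\Big|\sum_{k\ge1}(-\lambda)^kT_{n,k}\Big|
\le2b|\lambda|\sum_{k\ge1}\frac{|T_{n,k}|}{(2b)^k}.
$$
The last series has bounded expectation and $\lambda\to_p0$, so the right side is $o_p(1)$.

It remains to find the limit of $T_{n,0}$. Let $V_n(u)=\operatorname{Var}\{q_n(Y_t)\mid X_t=u\}$, which is uniformly bounded near $x$. If $u_n\to x$, then $f(\cdot|u_n)\to f(\cdot|x)$ pointwise by A1, and hence in $L^1$ by Scheffé's lemma. So the law of $q_n(Y_t)$ given $X_t=u_n$ converges weakly to that of $q(Y_t)$ given $X_t=x$. The moments of order $\delta>2$ are bounded, so $V_n(u_n)\to V$. By dominated convergence,
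$$
h^{-1}E\{W^2(U_1)\varepsilon_1^2\}=\int W^2(s)V_n(x+hs)g(x+hs)\,ds\to\mu_0(W^2)Vg(x).
$$
Lemma 1(b) gives $T_{n,0}\to N(0,\mu_0(W^2)Vg(x))$. Division by $\widehat g_0\to_pg(x)$ completes the proof. $\square$
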